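# Gate-Dependent Generalization Bounds for Neural Networks with ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two data-dependent quantities control the generalization error of a deep ReLU network trained by stochastic gradient descent (SGD). One is the length $P$ of the training path. The other is the average number $s$ of ReLU gates that differ from a reference pattern. For bounded depth and spectral norms, the error on $m$ samples is $\tilde O\big((1+P+\sqrt{Ps})/\sqrt m\big)$ with high probability. The bound holds from every initialization, assumes no smoothness, and depends explicitly on the width only through a logarithm. When few gates switch, it allows learning rates $t^{-\gamma}$ for every $\gamma>1/2$ and polynomially many epochs. The theorem of Pandey et al. (2024) allows rates $t^{-1+o(1)}$ and $O(\log m)$ epochs. We also prove that the exponent of $s$ is optimal for SGD itself. On a network with $m^{1+\epsilon}$ neurons, one epoch can produce error $m^{-\epsilon}$, although all spectral norms, gradients and Hessians remain bounded.

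## 1 Introduction

Neural networks with more parameters than training points often generalize, and an explanation has to refer to what happens on the given data. Pandey et al. (2024) proposed looking at the gradients met during training. Their main result, Theorem 5.1 in the numbering of the submitted version, treats $\tau$ epochs of SGD on a ReLU network with bounded spectral norms and learning rate

$$\alpha_t=\alpha_0t^{\rho-1},\qquad \rho=\frac{\log\log m}{\log(\tau m)}.\tag{1}$$

It bounds the generalization error by a multiple of

$$2^\tau L_SL_g\Big(\alpha_0+\frac1{K_S}\Big)\frac{\log^2m}{m^{1-\alpha_0K_S/\rho}}+\sqrt{\frac{\log m}{m}},\tag{2}$$

where $L_S,L_g$ are Lipschitz constants and $K_S$ is a smoothness constant.

This leaves two difficulties. First, (2) grows exponentially with training time: it requires $\tau=O(\log m)$ and $K_S\sum_t\alpha_t=O(\log m)$. Second, $K_S$ is estimated through the Hessian for a fixed pattern of gates, but is used to compare gradients at parameter vectors whose gates may differ. The gradient jumps when a gate switches, and the Hessian does not record the jump.

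We therefore ask: *how much does a switched gate cost, and how long can training last when few gates switch?* Table 1 compares our answer with earlier work.

| Paper | Epochs | Step size | Key assumptions |
|---|---|---|---|
| Hardt et al. (2016) | polynomial | $O(1/t)$ | Globally smooth loss |
| Kuzborskij & Lampert (2018) | 1 | $O(1/t)$ | Lipschitz Hessian |
| Pandey et al. (2024) | $O(\log m)$ | $t^{-1+o(1)}$ | Bounded spectral norms, $\alpha_0K_S<\rho$ |
| Ma et al. (2026) | multiple | $\Omega(t^{-1/2})$, but $\Theta(1/t)$ after normalization | Approximate smoothness, training loss bounded below |
| This paper | polynomial | $t^{-\gamma}$, any $\gamma>1/2$ | Bounded spectral norms, $Ps\ll m$ |

Table 1: Conditions under which generalization bounds for non-convex SGD tend to zero.

Our contributions are as follows.

- In Section 3 we define the *switching cost* of a network. Theorem 3.2 bounds the generalization error by this cost and the nuclear-norm distance from arbitrary reference weights.
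- In Section 4 we bound that distance by the length of the SGD path.
- In Section 5 we deduce the main result, Theorem 5.1. Its dependence on training time is at most linear, and it covers multiple outputs and all bounded Lipschitz losses.
- In Section 5.1 we construct a network on which SGD overfits within one epoch (Theorem 5.3). It shows that our exponent of $s$ cannot be lowered. It also shows that (2) fails for networks that grow with $m$ if its constants are read as local bounds on the gradient and the Hessian.

## 2 Related Work

Stability analyses of non-convex SGD, including all earlier entries of Table 1, compare two runs using some form of smoothness. Our argument instead uses the layerwise covering scheme of Bartlett et al. (2017). Their bound, and that of Neyshabur et al. (2018), carry a factor $\sqrt N$ at width $N$ when the weight change is spread over all neurons.

The size-independent bounds of Golowich et al. (2018) and Shamir (2026) constrain the Frobenius norms of the weights themselves. Shamir notes that his proof does not readily extend to nonzero reference weights. For such references, Daniely & Granot (2024) obtain logarithmic width dependence with one hidden layer and ask about greater depth. Magen & Shamir (2023) rule out size-independent bounds when a general Lipschitz map follows the first layer.

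The closest work in spirit is that of Muthukumar & Sulam (2023), who reduce the width by discarding neurons that are inactive with a margin. Nagarajan & Kolter (2019) also use preactivation margins. These bounds involve different norms from ours. We need no margin, and an active neuron costs nothing if it is active in the reference. Counting switched gates is a standard step for very wide, randomly initialized networks (Allen-Zhu et al., 2019; Cao & Gu, 2019), where it bounds a linearization error. Here $s$ switches incur only a statistical cost, proportional to $\sqrt{s/m}$.

Amir et al. (2021) proved that gradient descent can overfit on specially designed nonsmooth convex losses. Our lower bound concerns an ordinary ReLU network with all weights trained. It borrows the idea of programming SGD through the initialization (Abbe & Sandon, 2020), decoding of Reed–Muller codes along lines (see Yekhanin, 2012), and composition of sawtooth functions (Telgarsky, 2016).

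## 3 Switched Gates and Generalization

### 3.1 Terminology

A network $W=(W_1,\dots,W_H)$ computes

$$h_0=x,\qquad p_l=W_lh_{l-1},\qquad h_l=\sigma(p_l),\qquad F_W(x)=p_H,$$

where $\sigma$ is the ReLU. Every layer, including the input and output, has size at most $N$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The letter $C$ denotes absolute constants.

The training set $S$ consists of $m\ge2$ independent draws $(x,y)$ from a distribution $\mathcal D$ with $\|x\|\le1$. The loss $\ell(u,y)$ lies in $[0,1]$ and is $G$-Lipschitz in $u$ for $\|\cdot\|_\infty$. Let $\mathrm E_S$ denote the average over the points of $S$. The *generalization error* is

$$\operatorname{gen}(W)=\big|\mathrm E_{\mathcal D}\,\ell(F_W(x),y)-\mathrm E_S\,\ell(F_W(x),y)\big|.$$

### 3.2 A Replacement for Smoothness

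A *reference* consists of weights $\bar W$ and measurable maps $x\mapsto D_l(x)$, for $l<H$, into diagonal $0/1$ matrices. Both are chosen independently of $S$. Put

$$a(W)=\max_l\|W_l-\bar W_l\|_*,\qquad b(W)=\max_l\|W_l-\bar W_l\|_F.$$

**Definition 3.1 (Switch count and switching cost).** Gate $(l,j)$ is *switched* at $x$ if $\sigma(p_{lj})\ne D_l(x)_{jj}\,p_{lj}$. Let $\Sigma(W,x)$ be the set of switched gates. The *switch count* $s$ and the *switching cost* $\kappa$ are given by

$$s(W)=(\mathrm E_S+\mathrm E_{\mathcal D})\,|\Sigma(W,x)|,\qquad \kappa(W)^2=(\mathrm E_S+\mathrm E_{\mathcal D})\sum_{(l,j)\in\Sigma(W,x)}\min\Big\{p_{lj}^2,\frac{b(W)^2}{m}\Big\}.$$

In particular $\kappa\le b\sqrt{s/m}$. Different gates may switch at different inputs, and no labels are needed to evaluate either quantity.

The reference gates need not be those of $\bar W$. With $D_l=0$, the count is the number of active neurons. With the gates of a run on an independent sample, it counts only the changes that the two runs do not share.

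### 3.3 Convergence of the Generalization Error

Write $\Lambda=H^{5/2}\log^{7/2}(mN)$.

**Theorem 3.2.** *Let $B\ge1$ and fix a reference with $\max_l\|\bar W_l\|\le B$. With probability at least $1-\delta$ over $S$, every $W$ with $\max_l\|W_l\|\le B$ satisfies*

$$\operatorname{gen}(W)\le C\Lambda\left[\frac1{\sqrt m}+GB^{H-1}\Big(\frac{a(W)}{\sqrt m}+\kappa(W)\Big)\right]+C\sqrt{\frac{\log(1/\delta)}m}.$$

*Proof outline.* Covering the hidden vectors would cost a factor of $N$, so we never describe them. At each layer we describe only their projections on the singular directions of $W_l-\bar W_l$, and the preactivations in the sup norm. A matrix Gaussian series controls the first description. The perceptron argument controls the second, whose error matters only at switched gates. The full proof is in Appendix A.

We always have $a\le\sqrt N\,b$ and $s\le2NH$. So, up to logarithms and powers of $H$, the theorem recovers the rate $GB^{H-1}b\sqrt{N/m}$ of Neyshabur et al. (2018), with their prior centred at $\bar W$. It can be much smaller. Take a rank-one change of unit norm spread over all neurons. Their bound and that of Bartlett et al. (2017) are of order $\sqrt{N/m}$, while ours is $\tilde O(\sqrt{(1+s)/m})$.

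## 4 The Displacement of Stochastic Gradient Descent

SGD computes $W^t=W^{t-1}-\alpha_tg_t$, where $g_t$ is the backpropagated gradient at one training point. Any convention may be used at points of non-differentiability. A random string $r$, independent of $S$, specifies $W^0$ and the order of the points. The *path length* after $T$ steps is

$$P=\sum_{t\le T}\alpha_t\|g_t\|_F.$$

**Lemma 4.1.** *Take $\bar W=W^0$. If the matrices of $W^0$ and $W^T$ have spectral norm at most $B$, then $a(W^T)\le P$ and $b(W^T)^2\le2BP$.*

*Proof.* The block of $g_t$ in layer $l$ is an outer product with $h_{l-1}$. It has rank at most one, so its nuclear and Frobenius norms agree. The triangle inequality gives the first claim. The second follows from $\|\Delta\|_F^2\le\|\Delta\|\,\|\Delta\|_*$. ∎

## 5 Neural Networks with ReLU Trained by SGD

We collect the assumptions before stating the main result.

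**N1.** The network is fully connected, with ReLU activation and any number of outputs.

**N2.** The inputs lie in the unit ball, and the loss is $[0,1]$-valued and $G$-Lipschitz.

**N3.** The initial and final weight matrices have spectral norm at most a fixed $B\ge1$. The learning rates $\alpha_t\ge0$ are arbitrary.

**Theorem 5.1.** *Assume N1 and N2. Fix $r$ and any reference gates, which may depend on $r$. With probability at least $1-\delta$ over $S$, simultaneously for all $T$ at which N3 holds,*

$$\operatorname{gen}(W^T)\le C\Lambda\,\frac{1+GB^{H-1}\big(P+\sqrt{BP\,s(W^T)}\big)}{\sqrt m}+C\sqrt{\frac{\log(1/\delta)}m}.$$

*Proof.* Apply Theorem 3.2 with $\bar W=W^0$. Then use $\kappa\le b\sqrt{s/m}$ and Lemma 4.1. ∎

**Corollary 5.2.** *Assume N1–N3 and run $\tau$ epochs with $\|g_t\|_F\le L_S$. Let $H,B,G,L_S,\alpha_0$ be bounded by constants, and let $N,\tau$ be polynomial in $m$. Each of the following holds with probability at least $1-m^{-2}$.*

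1. *For the schedule (1), $\operatorname{gen}=\tilde O\big(\sqrt{(1+s)/m}\big)$.*
2. *For $\alpha_t=\alpha_0t^{-\gamma}$ with fixed $\gamma\in(0,1)$,*
$$\operatorname{gen}=\tilde O\left(\frac{(\tau m)^{1-\gamma}+\sqrt{s\,(\tau m)^{1-\gamma}}}{\sqrt m}\right).$$

*Proof.* Use $P\le L_S\sum_t\alpha_t$. In the first case the sum is at most $\alpha_0(\tau m)^\rho/\rho=\alpha_0(\log m)/\rho$, which is polylogarithmic. In the second it is at most $\alpha_0(\tau m)^{1-\gamma}/(1-\gamma)$. ∎

Since the loss is bounded, Markov's inequality gives the same bounds averaged over $r$, with probability $1-1/m$ over $S$. This is the form used by Pandey et al.

For a fixed architecture $s$ is bounded. Part 1 then recovers the best rate in (2) up to logarithms, for polynomially many epochs and with no smallness condition on $\alpha_0$. Part 2 reaches schedules outside the scope of (2). For example, $\gamma=3/4$ and $s\le\sqrt m$ give error $\tilde O((\tau/m)^{1/8})$, so training can last $m^{1-\epsilon}$ epochs at any polynomial width.

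### 5.1 The Case of Many Switched Gates

One might hope that SGD avoids the networks for which $s$ matters. It does not always do so.

**Theorem 5.3.** *For every $\epsilon\in(0,1)$ there are constants $H,B,K$ such that, for all large $m$, there exist*

- *a finitely supported distribution $\mathcal D$ with $\|x\|\le1$,*
- *a depth-$H$ network with one output and at most $m^{1+\epsilon}$ neurons,*
- *an absolutely continuous law for $W^0$, and a number $\lambda\in[m^{-\epsilon},1]$,*

*with the following property. Run one epoch of SGD on all weights, with loss $1/(1+e^{yu})$ and any rates $\lambda/m\le\alpha_t\le\lambda/t$.*

*(a) Almost surely, every iterate has spectral norms at most $B$. Near every iterate, the loss at each point of the support is analytic, with gradient norm and Hessian spectral norm at most $K$.*

*(b) With probability at least $3/4$ over $S$ and $r$, $\operatorname{gen}(W^m)\ge m^{-\epsilon}$.*

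*Proof outline.* Tiny early updates record which points have appeared. Once $m/4$ distinct points are recorded, a layer of gates opens in the pattern of a codeword for that set. Later steps amplify the codeword. A Lipschitz subnetwork reads it and raises the output on the recorded points. The full proof is in Appendix B.

Here $P\le K$ and $s\le2m^{1+\epsilon}$, once $K$ is large enough. Letting $\epsilon$ be small shows that $\sqrt s$ in Theorem 5.1 cannot be replaced by any smaller power of $s$.

The permitted rates include (1) with $\tau=1$ and $\alpha_0=\lambda/\log m$. Substituting $L_S=L_g=K_S=K$ into (2) would give $\tilde O(m^{-1/2})$, which contradicts (b) when $\epsilon<1/2$. Thus local gradient and Hessian bounds cannot yield a size-independent version of (2). There is no contradiction for a fixed architecture, or if $K_S$ is defined to include the gradient jumps.

### 5.2 Discussion on the Scope of the Results

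- *The size of $s$.* We do not prove that few gates switch in typical training. The count can be estimated on unlabelled data. When it is of order $N$, the bound has the usual width dependence.
- *Initialization.* Theorem 5.1 includes weights pretrained on independent data. Theorem 5.3 uses a designed initialization and makes no claim about Gaussian weights.
- *Other factors.* The product of spectral norms remains in the bound. We do not know whether the term linear in $P$ is optimal for large $P$.

## 6 Conclusion

With spectral norms under control, a short gradient path gives generalization as long as few gates switch. Counting those gates removes both the smoothness assumption and the exponential dependence on training time. The exponent of the count is optimal for SGD. Improving the dependence on $P$ and treating shared weights remain open.

## A Proof of Theorem 3.2

We use three standard facts.

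- **Matrix Gaussian series** (Tropp, 2015, Theorem 4.1.1). For $d_1\times d_2$ matrices $A_j$ and independent standard Gaussians $g_j$, we have $\mathrm E\|\sum g_jA_j\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\sum A_jA_j^\top\|,\|\sum A_j^\top A_j\|\}$.
- **Sudakov's inequality** (Vershynin, 2018, Section 7.4). A Euclidean set with Gaussian width $w=\mathrm E\sup_t\langle g,t\rangle$ has an $\varepsilon$-net of log-cardinality at most $Cw^2/\varepsilon^2$.
- **Dudley's inequality** (see Bartlett et al., 2017, Lemma A.5). Let a subset of $[-1,1]^m$ have covering numbers $\mathcal N(\varepsilon)$ in root-mean-square distance. For independent random signs $\epsilon_i$ and $0<\varepsilon_1\le1$,
$$\mathrm E\sup_t\Big|\frac1m\sum_i\epsilon_it_i\Big|\le C\varepsilon_1+\frac C{\sqrt m}\int_{\varepsilon_1}^1\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon.$$

A *contraction* is a matrix of spectral norm at most 1.

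### A.1 Two Lemmas

**Lemma A.1.** *Fix $N\times N$ contractions $M_i$ and vectors $\eta_i\in\mathbb R^{k'}$ for $i\le n$. Let $g_i\in\mathbb R^k$ be independent standard Gaussian vectors, where $k,k'\le N$. Then*

$$\mathrm E\sup_{U,V}\sum_i\langle g_i,V^\top M_iU\eta_i\rangle\le\max(k,k')\sqrt{2\log(2N^2)\sum_i\|\eta_i\|^2},$$

*where $V\in\mathbb R^{N\times k}$ and $U\in\mathbb R^{N\times k'}$ range over contractions.*

*Proof.* Let $Q=\sum_i\eta_i\eta_i^\top$ and $\xi_i=Q^{-1/2}\eta_i$, with the inverse taken on the range of $Q$. Then $\sum\xi_i\xi_i^\top\preceq I$ and $\sum\|\xi_i\|^2\le k'$. The sum in the statement equals

$$\operatorname{vec}(V)^\top Z\operatorname{vec}(UQ^{1/2}),\qquad Z=\sum_{i}\sum_{c\le k}g_{ic}\,(e_c\xi_i^\top)\otimes M_i.$$

The two variance matrices of $Z$ are

$$\sum_i\|\xi_i\|^2I_k\otimes M_iM_i^\top\preceq k'I,\qquad k\sum_i\xi_i\xi_i^\top\otimes M_i^\top M_i\preceq kI.$$

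Hence $\mathrm E\|Z\|\le\sqrt{2\max(k,k')\log(2N^2)}$. Finally, $\|V\|_F\le\sqrt k$ and $\|UQ^{1/2}\|_F^2\le\operatorname{tr}Q=\sum\|\eta_i\|^2$. ∎

The next lemma is the perceptron covering argument of Zhang (2002).

**Lemma A.2.** *If $\|f_1\|,\dots,\|f_d\|\le X$, then $\{(\langle u,f_j\rangle)_{j\le d}:\|u\|\le\varrho\}$ has a $\theta$-cover in the sup norm of size at most $(2d+1)^{\varrho^2X^2/\theta^2}$.*

*Proof.* Start from $\hat u=0$. While some $|\langle u-\hat u,f_j\rangle|$ exceeds $\theta$, add $\pm\theta f_j/X^2$ to $\hat u$ with the matching sign. Each update lowers $\|u-\hat u\|^2$ by at least $\theta^2/X^2$. So there are at most $\varrho^2X^2/\theta^2$ updates, each with $2d$ possibilities. ∎

### A.2 Covering the Network

Assume that all $\bar W_l$ are contractions. Fix $x_1,\dots,x_n$ in the unit ball and numbers $0<b\le A$. Let $\mathcal W(A,b)$ consist of the networks of contractions that satisfy

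$$a(W)\le A,\qquad b(W)\le b,\qquad\sum_{i\le n}\ \sum_{(l,j)\in\Sigma(W,x_i)}\min\{p_{lj}(x_i)^2,b^2/n\}\le A^2.$$

**Proposition A.3.** *For $\varepsilon\ge10A\sqrt{H/n}$, the outputs $(F_W(x_i))_{i\le n}$ of $\mathcal W(A,b)$ have an $\varepsilon$-cover in the norm $(\frac1n\sum_i\|y_i\|_\infty^2)^{1/2}$ of log-cardinality at most $CH^5\log^5(2nN)A^2/\varepsilon^2$.*

*Proof.* Pad all matrices with zeros to size $N\times N$. Set

$$\varepsilon_0=\frac{\varepsilon}{4H},\qquad\theta=\frac{\varepsilon b}{10A\sqrt H}\ge\frac b{\sqrt n}.$$

**Step 1: blocks of singular values.** Let $k$ range over the $J\le\log_2(2N)$ powers of two in $[1,N]$. The $k$-th singular value of $W_l-\bar W_l$ is at most $\lambda_k=\min\{2,A/k,b/\sqrt k\}$. Grouping the singular values with indices in $[k,2k)$ gives

$$W_l-\bar W_l=\sum_k\lambda_kU_{lk}V_{lk}^\top.$$

Here $U_{lk}$ and $V_{lk}$ are $N\times k$ contractions, and for each $l$ the $U_{lk}$ have mutually orthogonal ranges.

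**Step 2: a surrogate computation.** All vectors below depend on the point $x_i$, whose index we suppress. At layer $l$ we will choose two *messages*. The first consists of vectors $\eta_{lk}\in\mathbb R^k$ of norm at most 2. The second is a vector $\hat p_l$ with $\|\hat p_l-\tilde p_l\|_\infty\le\theta$. Starting from $\tilde h_0=x$, define

$$\tilde p_l=\bar W_l\tilde h_{l-1}+\sum_k\lambda_kU_{lk}\eta_{lk},\qquad\tilde h_l=D_l\tilde p_l+\sigma\big(\sigma(\hat p_l)-D_l\hat p_l-\theta\mathbf 1\big).$$

Consider one coordinate, with reference gate $D\in\{0,1\}$. The function $t\mapsto\sigma(t)-Dt$ is nonnegative and 1-Lipschitz. Therefore

$$\max\{D\tilde p,\ \sigma(\tilde p)-2\theta\}\le\tilde h\le\sigma(\tilde p).$$

Both ends are 1-Lipschitz functions of $\tilde p$. Evaluated at the true preactivation $p$, they differ by $\min\{\sigma(p)-Dp,2\theta\}$. It follows that $|\tilde h|\le|\tilde p|$ and

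$$\|\tilde h_l-h_l\|\le\|\tilde p_l-p_l\|+\xi_l,\qquad\xi_l^2:=\sum_{j:(l,j)\in\Sigma}\min\{p_{lj}^2,4\theta^2\}.\tag{3}$$

In particular $\|\tilde h_l\|\le1+4Jl$. Unrolling the recursion gives

$$\tilde h_{l-1}=c+\sum_{j<l}\sum_k\lambda_kM_jU_{jk}\eta_{jk},\qquad\tilde p_l=c'+\sum_{j\le l}\sum_k\lambda_kM_j'U_{jk}\eta_{jk}.\tag{4}$$

The matrices $M_j,M_j'$ are products of reference weights and reference gates, so they are contractions that do not depend on $W$. The vectors $c,c'$ are determined by the earlier messages, and $\|c\|\le1+8JH$.

**Step 3: the first message.** Fix the earlier messages. Consider the arrays $(\lambda_kV_{lk}^\top\tilde h_{l-1}(x_i))_{k,i}$ obtained from (4) as all the $U$'s and $V$'s range over contractions. We bound their Gaussian width term by term.

By Cauchy–Schwarz, the term $c$ contributes at most $\lambda_kk(1+8JH)\sqrt n$ for each $k$, and $\lambda_kk\le A$. Lemma A.1 applies to each of the at most $HJ^2$ other terms, and $\lambda_k\lambda_{k'}\max(k,k')\le2A$. So the width is at most $CAHJ^2\sqrt{n\log(2N)}$.

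Sudakov's inequality gives an $\varepsilon_0\sqrt n$-net of log-cardinality at most

$$CA^2H^4J^4\log(2N)/\varepsilon^2.\tag{5}$$

Take the net point nearest to the actual array and write it as $(\lambda_ky_k)$. Let $\eta_{lk}$ be the projection of $y_k$ onto the ball of radius 2. Put

$$d_l^2=\sum_k\lambda_k^2\|y_k-V_{lk}^\top\tilde h_{l-1}\|^2.$$

The root mean square of $d_l$ over the points is at most $\varepsilon_0$. When $\|\tilde h_{l-1}\|\le2$, projection does not increase the errors. By the orthogonality of the ranges,

$$\|\tilde h_{l-1}\|\le2\quad\Longrightarrow\quad\|\tilde p_l-W_l\tilde h_{l-1}\|\le d_l.\tag{6}$$

**Step 4: the second message.** Fix the first message as well. By (4), the $nN$ coordinates of $\tilde p_l$ are known affine functions of $u=(\lambda_kU_{jk})_{j\le l,\,k}$. We have $\|u\|_F^2\le HJb^2$, and each coefficient vector has squared norm at most $4HJ$. By Lemma A.2, $\hat p_l$ can be chosen from a set of log-cardinality at most

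$$400H^3J^2A^2\log(2nN+1)/\varepsilon^2.\tag{7}$$

The sets in Steps 3 and 4 depend on $W$ only through earlier messages. Summing (5) and (7) over the layers therefore bounds the logarithm of the number of message sequences by the claimed quantity.

**Step 5: accuracy.** Let $E_l=\min\{1,\|\tilde h_l-h_l\|\}$. Then $E_l\le E_{l-1}+d_l+\xi_l$. This is trivial if $E_{l-1}=1$. Otherwise $\|\tilde h_{l-1}\|\le2$, and it follows from (3) and (6).

Let $\hat y$ be $\hat p_H$ clipped coordinatewise to $[-1,1]$. It is determined by the messages. The same case distinction gives

$$\|\hat y-F_W\|_\infty\le2E_{H-1}+d_H+\theta\le2\sum_ld_l+2\sum_l\xi_l+\theta.$$

Since $\theta\ge b/\sqrt n$, the average of $\sum_l\xi_l^2$ over the points is at most $4\theta^2A^2/b^2=\varepsilon^2/(25H)$. So the root mean square error is at most $\varepsilon/2+2\varepsilon/5+\varepsilon/10=\varepsilon$. ∎

### A.3 From Covers to Generalization

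Divide all weights by $B$. This divides $a$ and $b$ by $B$, divides $\kappa$ by at least $B$, and replaces $G$ by $GB^H$. So we may assume $B=1$.

Fix $0<b\le A$ with $GA\ge1$. Call a network of contractions *admissible* if $a(W)\le A$, $b(W)\le b$, and

$$(\mathrm E_S+\mathrm E_{\mathcal D})\sum_{\Sigma(W,x)}\min\{p_{lj}^2,b^2/m\}\le A^2/m.\tag{8}$$

Suppose that some admissible $W$ has $\operatorname{gen}(W)>t$, and draw an independent sample $S'$ of size $m$. By Markov's and Chebyshev's inequalities, the following both hold with probability at least $1/2$:

- the $S'$-average of the sum in (8) is at most $4A^2/m$;
- the $S'$-average of the loss is within $m^{-1/2}$ of its mean.

In that case $W\in\mathcal W(3A,b)$ for the $n=2m$ pooled points. This class is unchanged when corresponding points of $S$ and $S'$ are swapped. Hence the probability that such a $W$ exists is at most $2\Pr(Z>t-m^{-1/2})$, where

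$$Z=\sup_{W\in\mathcal W(3A,b)}\Big|\frac1m\sum_i\epsilon_i\big(\ell(F_W(x_i),y_i)-\ell(F_W(x_i'),y_i')\big)\Big|.$$

Condition on the pooled points. An $\varepsilon$-cover from Proposition A.3 gives a $2G\varepsilon$-cover of the loss differences. Dudley's inequality with $\varepsilon_1=\min\{1,60GA\sqrt{H/n}\}\ge m^{-1/2}$ gives $\mathrm EZ\le C\Lambda GA/\sqrt m$. Changing one sign changes $Z$ by at most $2/m$. By McDiarmid's inequality, with probability at least $1-\delta$ every admissible $W$ satisfies

$$\operatorname{gen}(W)\le C\Lambda GA/\sqrt m+C\sqrt{\log(2/\delta)/m}.\tag{9}$$

Apply (9) with $A=2^i/G$, $b=2^{-j}A$ and failure probability $\delta2^{-i-j-2}$, for all $i\ge0$ and $0\le j\le j_*:=\lceil\log_2(2NH)\rceil$. The extra term of order $\sqrt{(i+j+3)/m}$ is absorbed by the first term of (9).

Given $W$, choose the least $i$ with $A\ge a(W)+2\sqrt m\,\kappa(W)$. Then choose the largest $j\le j_*$ with $b\ge b(W)$. If $j<j_*$, then $b\le2b(W)$ and the left side of (8) is at most $4\kappa(W)^2$. If $j=j_*$, it is at most $2NHb^2/m$. In both cases $W$ is admissible. Since $GA\le1+2G(a(W)+2\sqrt m\,\kappa(W))$, the theorem follows. ∎

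## B Proof of Theorem 5.3

Fix an integer $\nu\ge1+40/\epsilon$. Constants in $O(\cdot)$ depend only on $\nu$. Put $M=4m$ and $m_0=\lceil m/4\rceil$. Let $\mathcal D$ be uniform on the points

$$x^{(i)}=(e_0+e_i)/\sqrt2,\qquad i\in[M],$$

all with label $+1$. For $Y\subseteq[M]$, let $\chi_Y(i)$ be $1$ if $i\in Y$ and $-1$ otherwise.

### B.1 A Code, Its Decoder and Its Encoder

Let $q\ge8$ be the least power of two with $\binom{q+\nu-2}{\nu-1}\ge M$, and let $\Gamma=\mathbb F_q^\nu$. Then $q=O(m^{1/(\nu-1)})$ and $|\Gamma|=O(mq)$.

The binomial coefficient is the dimension of the space of homogeneous polynomials of degree $q-1$, viewed as functions on $\Gamma$. So there are distinct nonzero points $u_1,\dots,u_M$ and such polynomials $f_1,\dots,f_M$ with $f_j(u_i)=\mathbf 1[i=j]$. The sum $\sum_{c\in\mathbb F_q}c^d$ equals $0$ for $0\le d<q-1$ and $1$ for $d=q-1$. Hence

$$\sum_{c\in\mathbb F_q}f_j(g+cu_i)=f_j(u_i)\qquad\text{for every }g\in\Gamma.$$

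Fix an $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$. Viewing $\Gamma$ as a vector space over $\mathbb F_2$, let $Q:\Gamma\to\mathbb F_2$ be a uniformly random polynomial of degree at most 2. It is part of the random initialization. Define unit vectors $w_Y\in\mathbb R^\Gamma$ by

$$w_Y(g)=|\Gamma|^{-1/2}(-1)^{Q(g)+\sum_{j\in Y}\pi(f_j(g))}.$$

Each line $\{g+cu_i\}$ has dimension at least 3 over $\mathbb F_2$, so $Q$ sums to zero on it. Therefore

$$\prod_{c\in\mathbb F_q}\operatorname{sign}w_Y(g+cu_i)=-\chi_Y(i)\qquad\text{for every }g.\tag{10}$$

Let $\mathsf F$ be the orthogonal Walsh–Hadamard matrix on $\Gamma$. Call $w_Y$ *flat* if $|\Gamma|\,\|\mathsf Fw_Y\|_4^4\le30$. The values of $Q$ are uniform and 4-wise independent, so each entry of $\mathsf Fw_Y$ has fourth moment at most $3|\Gamma|^{-2}$. Thus, for each fixed $Y$, $w_Y$ is flat with probability at least $0.9$.

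**Lemma B.1 (Decoder).** *There is a ReLU network $\operatorname{Dec}(v,x)$ with three hidden layers, $O(q|\Gamma|)$ neurons and contractions as weights, together with a number $\gamma_0=\Theta(q^{-8})$, such that $\operatorname{Dec}(0,x^{(i)})=0$ and*

$$|\operatorname{Dec}(v,x^{(i)})-\gamma_0\mu\chi_Y(i)|\le\|v-\mu w_Y\|+6\mu^2$$

*for all $v$, all $\mu\ge0$ and all flat $w_Y$.*

*Proof.* For each $c\in\mathbb F_q$, the vector $\psi=\mathsf Fe_{cu_i}$ is the image of $x^{(i)}$ under a fixed linear map of norm $\sqrt2$. Its entries are $\pm|\Gamma|^{-1/2}$. The first hidden layer computes, coordinatewise,

$$\tfrac12\big(|\psi+\mathsf Fv|-|\psi-\mathsf Fv|\big)=\operatorname{sign}(\psi)\operatorname{clip}(\mathsf Fv),$$

where clipping is to $[-|\Gamma|^{-1/2},|\Gamma|^{-1/2}]$. Applying $\mathsf F$ gives the translate $v_c(g)=v'(g+cu_i)$ of $v'=\mathsf F\operatorname{clip}(\mathsf Fv)$.

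The second layer computes $\sigma(\pm v_c(g))$. The third computes $t_g=|v_0(g)|$ and $\sigma\big(\sum_c\sigma(-v_c(g))-jt_g\big)$ for $0\le j<q$.

If all $v_c(g)$ have modulus $t_g$, the inner sum is $t_g$ times the number of negative values. By piecewise linear interpolation of parity, a fixed combination of these neurons with bounded coefficients equals $-t_g\prod_c\operatorname{sign}v_c(g)$. The output is the sum of these combinations over $g$, times $|\Gamma|^{-1/2}$. All four weight matrices have norm at most $Cq^2$. Divide each by $Cq^2$ and put $\gamma_0=(Cq^2)^{-4}$.

Now $\operatorname{Dec}(v,x^{(i)})=\Psi_i(v')$, where $\Psi_i$ is the same computation without clipping. The map $\Psi_i$ is positively homogeneous and agrees with $\operatorname{Dec}$ near $0$, so it is 1-Lipschitz. By (10), $\Psi_i(\mu w_Y)=\gamma_0\mu\chi_Y(i)$. For $v=\mu w_Y$ we have $\|v'-v\|^2\le|\Gamma|\,\|\mathsf Fv\|_4^4\le30\mu^4$. The claim for general $v$ follows because $\operatorname{Dec}$ is 1-Lipschitz. ∎

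**Lemma B.2 (Encoder).** *There is a ReLU network with $O(1)$ layers, $O(q|\Gamma|)$ neurons and contractions as weights that behaves as follows. Let its input be $(z,\theta)$ with $\theta>0$, $z_i\ge\theta$ for $i\in Y$, and $z_i=0$ otherwise.*

- *A linear function of its penultimate layer, the* trigger*, equals $\theta$ if $|Y|\ge m_0$ and $-\theta$ otherwise.*
- *For each $(g,\pm)$, a linear function of its last layer, the* code signal*, equals $\theta$ if $|Y|\ge m_0$ and $w_Y(g)$ has sign $\pm$. It equals $-\theta$ otherwise.*

*Proof.* Carry $\theta$ through the layers and use it as the unit. First compute $z_i-\sigma(z_i-\theta)=\theta\mathbf 1[i\in Y]$.

Each sign of $w_Y$ is determined by the parity of a sum of these bits, which is an integer $n\le q^\nu$. The sawtooth $t\mapsto\operatorname{dist}(qt,2\mathbb Z)$ on $[0,1]$ needs $O(q)$ ReLUs. Its $\nu$-fold composition sends $n/q^\nu$ to the parity of $n$.

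The bit $\mathbf 1[|Y|\ge m_0]$ equals $\sigma(|Y|-m_0+1)-\sigma(|Y|-m_0)$, and a conjunction of two bits needs one ReLU. Finally, rescale every layer to a contraction and undo the scaling in the linear read-outs. ∎

### B.2 The Network

Put $\beta=\gamma_0/\log^3m$ and $\lambda=\beta^2$. A last parameter $\zeta>0$ is taken sufficiently small after $m$ is fixed. The symbols $O_m$ and $\Theta_m$ refer to $\zeta\to0$ with $m$ fixed, and $\Theta_m$ also asserts positivity. The *row* of a neuron is its vector of incoming weights.

The encoder occupies layers $2,\dots,k$, and $H=k+6$. The nominal weights are listed below, and all others are zero.

- **Copies.** Layers $1,\dots,H-2$ carry a copy of $x$ through identity weights.
- **Memory.** Layer 1 has neurons $z_i$ with rows $\zeta^6e_i-\zeta^7e_0$, and a neuron $\theta$ with row $\zeta^7e_0$. These feed the encoder.
- **Wire.** Each of the layers $2,\dots,H-1$ has one wire neuron. The first receives $M^{-1/2}\sum_iz_i$, and each later one receives its predecessor.
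- **Code.** Layer $k+1$ has a neuron $h_{g,\pm}$ for each $(g,\pm)$. It receives $\zeta^2$ times its code signal, minus $\zeta r_k$, where $r_k$ is the first driver below.
- **Decoder.** Layers $k+2,\dots,k+4$ are the hidden layers of $\operatorname{Dec}$, applied to $v=(h_{g,+}-h_{g,-})_g$ and the copy of $x$.
- **Drivers.** Each layer $l\in\{k,\dots,H\}$ has a neuron $r_l$, and $r_H$ is the output. The neuron $r_k$ receives $\zeta^2$ times the trigger, and each later driver receives its predecessor. In addition:
  - $r_{k+2}$ receives $|\Gamma|^{-1/2}\sum h_{g,\pm}$;
  - $r_{H-1}$ receives $\beta\operatorname{Dec}$, minus $\zeta^{10}$ times the copy of coordinate $0$;
  - $r_H$ receives $\zeta^6$ times the last wire neuron.

To obtain $W^0$, add independent uniform noise from $[-\zeta^{12},\zeta^{12}]$ to every weight. The network has $O(mq^2)\le m^{1+\epsilon}$ neurons and spectral norms $O(1)$.

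Call a neuron *open* if its preactivation is positive. The output always counts as open. The *sensitivity* of a neuron is the backpropagated derivative of $F$ with respect to its output.

Let $x_t$ be the input at step $t$ and put $\eta_t=-\alpha_t\ell'(F(x_t))$. Whenever $|F(x_t)|\le1$, we have $\eta_t\in[\alpha_t/6,\alpha_t/4]$. The row of an open neuron gains $\eta_t$ times its sensitivity times the activation vector of the previous layer. Rows of closed neurons do not change.

Let $t_0$ be the first step at which $m_0$ distinct points have appeared, and let $Y$ be the set of their indices. If there is no such step, the first phase below lasts the whole epoch.

### B.3 First Phase: Recording the Sample

We claim that the following hold at the start of each step $t\le t_0$.

1. The wire rows and the output row have changed by nonnegative vectors of size $O_m(\zeta^6)$.
2. The row of $z_i$ is unchanged if $x^{(i)}$ has not appeared. Otherwise it has gained a nonempty sum of inputs with coefficients $\Theta_m(\zeta^6)$.
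3. All other rows have changed by $O_m(\zeta^{12})$.

Assume this at step $t$. Any two inputs have inner product at least $1/2$. So $z_i=\Theta_m(\zeta^6)$ if $x^{(i)}\in\{x_1,\dots,x_t\}$, and $z_i=0$ otherwise. Also $\theta=\Theta_m(\zeta^7)$, and all wire activations are $\Theta_m(\zeta^6)$. Thus the encoder behaves as in Lemma B.2, up to errors $O_m(\zeta^{12})$.

Let $t<t_0$. Then $r_k$ and the code neurons have preactivations $-\Theta_m(\zeta^9)$ and are closed. It follows that $r_{H-2}$ and the decoder output are $O_m(\zeta^{12})$, so $r_{H-1}$ is closed.

Backpropagation therefore passes only through the last wire neuron. Going down the layers, the wire neurons and the $z_i$ have sensitivity $\Theta_m(\zeta^6)$. Every other neuron below layer $H-1$ has sensitivity $O_m(\zeta^{12})$, because its weight into the wire is $O_m(\zeta^6)$. The output row gains only a multiple of the wire activation. This preserves 1–3.

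At $t=t_0$, exactly one neuron of each pair $h_{g,\pm}$ opens, according to the sign of $w_Y(g)$. Call these neurons *selected*. They and $r_k$ have activations $(1+o(1))\zeta^2\theta$ as $\zeta\to0$. The decoder contributes at most $\beta\|v\|+O_m(\zeta^{12})$ in modulus to $r_{H-1}$, whereas $|\Gamma|^{-1/2}\sum h_{g,\pm}=(1+o(1))\|v\|$. So all drivers are open at step $t_0$.

### B.4 Second Phase: Amplifying the Codeword

Let $W^\circ$ be the nominal network at $\zeta=0$. Its output is zero, and its only nonzero activations in layers up to $k$ are the copies of $x$.

For $t\ge t_0$, put $\mu_t=\sum_{s=t_0}^t\eta_s$. Gradients are $O(1)$ while spectral norms are $O(1)$, and $t_0\ge m/4$. So induction on $t$ gives

$$\|W^t-W^\circ\|_F=O(\mu_t),\qquad\frac{\lambda}{6m}\le\eta_t\le\frac\lambda m,\qquad\mu_t\le\lambda.\tag{11}$$

All activations are thus within $O(\mu_t)$ of those of $W^\circ$. In layers $k-1$ and $k$, the activation vectors of inputs $x,x'$ at any two times have inner product

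$$\langle x,x'\rangle+O(\lambda)\in[1/4,2].\tag{12}$$

Suppose that all drivers are open at some step. Backpropagating through $W^\circ$ with the actual gates changes each layer's vector of sensitivities by $O(\lambda)$. Whatever the other gates are, this gives the following.

- Each driver has sensitivity $1+O(\lambda)$.
- Code neuron $j$ has sensitivity $|\Gamma|^{-1/2}+e_{tj}$, where $\|e_t\|=O(\beta)$.
- The remaining sensitivities form a vector of norm $O(\beta)$.

**The drivers stay open.** Suppose that they were open at steps $t_0,\dots,t$, and evaluate $W^t$ on any input. By (12), $r_k\ge\mu_t/8-O_m(\zeta)$. The rows of later drivers have gained only nonnegative vectors. The decoder output is $O(\mu_t)$ by (11). So every driver has preactivation at least $\mu_t/8-O(\beta\mu_t)-O_m(\zeta)>0$.

**Unselected code neurons stay closed.** As long as such a neuron has been closed, its row is unchanged. Its preactivation is then at most $O_m(\zeta^2)-\zeta r_k<0$.

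**Most selected neurons stay open.** Define

$$\Xi_j=\sum_{t=t_0}^m\frac{|e_{tj}|}{t-t_0+1},\qquad\text{so that}\qquad\|\Xi\|=O(\beta\log m).$$

By (11), $\sum_{s=t_0}^t\eta_s|e_{sj}|\le6\mu_t\Xi_j$ for every $t$. Call a selected neuron *good* if $\Xi_j\le|\Gamma|^{-1/2}/100$, and *bad* otherwise. If a good neuron was open through step $t$, then by (12) its preactivation on any input is at least

$$\mu_t\big(|\Gamma|^{-1/2}/4-12\Xi_j\big)-O_m(\zeta)>0.$$

So it stays open. For a bad neuron, the same estimates show that its final activation and $\lambda|\Gamma|^{-1/2}$ are both $O(\lambda\Xi_j)$.

### B.5 The Generalization Error

With probability $1-o(1)$, we have $t_0\le m/2$ and no point appears more than $\log m$ times. For the first claim, each of the first $m/2$ draws repeats an earlier one with conditional probability at most $1/8$, and a Chernoff bound applies. For the second, some point appears $d$ times with probability at most $M4^{-d}/d!$.

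Since $Y$ is independent of $Q$, the vector $w_Y$ is flat with probability at least $0.9$. Work on these events, and put $\mu=\mu_m\in[\lambda/12,\lambda]$.

For every input $x$ we have $\sum_{t\ge t_0}\eta_t\langle x_t,x\rangle=\mu/2+O(\lambda\log m/m)$. So the final activation of a good neuron is

$$h_j=\frac\mu2|\Gamma|^{-1/2}\Big(1+O\big(\lambda+\tfrac{\log m}m\big)\Big)+O(\lambda\Xi_j).$$

Together with the estimates for bad neurons, this gives

$$\Big\|v-\frac\mu2w_Y\Big\|=O(\lambda\beta\log m),\qquad|\Gamma|^{-1/2}\sum_{j\text{ bad}}h_j=O(\lambda\|\Xi\|^2)=O(\lambda\beta^2\log^2m).\tag{13}$$

Write each final row as its row in $W^\circ$ plus a change. Unrolling the drivers expresses $F(x)$ as a sum of three parts.

1. The first consists of the changes in the driver rows, and $|\Gamma|^{-1/2}$ times the changes in the good rows, each applied to the preceding layer. By (11), it equals $\langle\mathbf a,\Phi(x)\rangle+O(\lambda^2)$. Here $\Phi(x)$ lists all activations of $W^\circ$, and $\mathbf a$ has norm $O(\lambda)$ and does not depend on $x$.
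2. The second is the contribution of the bad neurons, bounded in (13).
3. The third is $\beta$ times the nominal read-out of the last decoder layer. The copy and decoder rows have changed by $O(\beta\lambda)$ in Frobenius norm, so it equals $\beta\operatorname{Dec}(v,x)+O(\beta^2\lambda)$.

Lemma B.1 and $\lambda=\beta^2$ now give, uniformly in $i$,

$$F(x^{(i)})=\langle\mathbf a,\Phi(x^{(i)})\rangle+\tfrac12\beta\gamma_0\mu\,\chi_Y(i)+O(\lambda\beta^2\log^2m).$$

The map $\Phi$ has norm $O(1)$ and is independent of $S$. So $\|\mathrm E_S\Phi-\mathrm E_{\mathcal D}\Phi\|=O(m^{-1/2})$ with probability at least $0.9$. Moreover,

$$\mathrm E_S\chi_Y-\mathrm E_{\mathcal D}\chi_Y\ge2\Big(\frac{m_0}m-\frac{m_0}M\Big)\ge\frac38.$$

Since $F=O(\lambda)$, the loss equals $1/2-F/4+O(\lambda^2)$. Hence, with probability at least $0.8-o(1)$,

$$\operatorname{gen}(W^m)\ge\frac{\lambda\beta\gamma_0}{256}-O\Big(\lambda\beta^2\log^2m+\frac\lambda{\sqrt m}\Big).$$

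We have $\beta=\gamma_0/\log^3m$ and $\gamma_0=\Omega(m^{-\epsilon/5})$, so both error terms are of lower order. The main term is $\Omega(\gamma_0^4/\log^9m)$, which exceeds $m^{-\epsilon}$ for large $m$. Likewise $\lambda\ge m^{-\epsilon}$. This proves (b).

For (a), the spectral bounds follow from Section B.3 and (11). For each input and gate pattern, every preactivation is a polynomial in the weights. Remove the zero sets of those finitely many polynomials that are not identically zero. Outside this closed null set the gates are locally constant, so the loss is analytic. There its gradient and Hessian are bounded by a constant $K$ depending only on $H$ and $B$.

For large $m$ we have $\alpha_tK\le\lambda K<1$, so each SGD step is a local diffeomorphism on that region. It therefore preserves absolute continuity of the law of the weights. By induction, every iterate almost surely avoids the null set, which proves (a). Finally, the first phase has path length $O_m(\zeta^6)$ and the second has path length at most $4\lambda K$, so $P\le K$, as used in Section 5.1. ∎
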